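# One, Two or Infinitely Many Observations: A Graphical Criterion for Eliciting Performative Forecasts of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast of a causal effect can change the data on which it is scored, even when it leaves the effect unchanged. Boeken, Zoeter and Mooij (2025) used the causal graph to decide whether a correct performative forecast *exists*. We ask for which graphs, allowing hidden confounding, a correct forecast of a causal effect can be *elicited*, and with how many observations. The forecaster may be asked for any additional information, and the world may react to everything she reports. Under positivity and on infinite sample spaces, the answer is always one, two or infinity. A finite batch suffices if and only if the effect is identifiable when the forecast is treated as a hidden confounder. In that case two observations suffice, and one suffices exactly when the forecast is not an ancestor of the outcome. Otherwise no finite batch guarantees a total variation error below one, even if the effect is identifiable under every fixed forecast. On finite sample spaces such effects need batches of polynomial size: exactly $2k+2$ observations for a back-door graph with a $k$-valued covariate.

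## 1 Introduction

Forecasts are commissioned so that someone can act on them. A published prognosis for a treatment changes who is treated, and it may also change who is referred or how patients are triaged. A forecast of the effect of a discount changes who is offered one, and perhaps who visits the shop. The effect of the action may stay the same throughout, so that the forecaster has a fixed quantity to predict. Yet her report shapes the evidence by which she is paid, and she may profit from shaping it badly.

Without such feedback, every identifiable effect can be elicited from one observation. The principal asks for the whole joint distribution, applies a strictly proper scoring rule, and computes the effect from the answer. With feedback this fails, because a forecast of the joint distribution can be self-defeating. It is then unclear which quantities the principal should ask for, and whether she can check them.

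This paper settles the question for all causal graphs. The answer is an identifiability condition in a modified graph. Although the principal knows the forecast, she must reason as if it were an unobserved common cause of the variables that react to it.

### 1.1 Related work and detailed contributions

Othman and Sandholm (2010), Chen et al. (2011) and Oesterheld and Conitzer (2020) study forecasts that act through a known decision rule. Oesterheld et al. (2023) bound the inaccuracy of optimal performative forecasts, and Hudson (2025) removes the incentive to manipulate by letting forecasters compete. The closest work is Boeken et al. (2025), who relate the existence of correct conditional forecasts to d-separation. They show that classical scoring rules fail to elicit these forecasts, and they propose scoring batches with unbiased estimates of a divergence. Their estimators need discrete actions, each occurring at least twice in the batch, and their treatment of causal effects assumes no confounding. We allow general sample spaces and arbitrary confounding, and obtain a necessary and sufficient criterion (Theorem 1).

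In Section 3 we construct a strictly proper score from two observations (Theorem 2). It combines the factorisation of Tian and Pearl (2002) with the known device of estimating a squared moment from two draws (see e.g. Muandet et al., 2020). We also extend the impossibility result of Boeken et al. from classical scoring rules to all one-observation schemes (Theorem 3).

Losses of several observations were studied by Casalaina-Martin et al. (2017) and Frongillo et al. (2022). We borrow two ideas from them: expected scores are polynomials, and coinciding mixtures of product distributions obstruct elicitation. Their lower bounds restrict the report or the divergence, since one observation elicits a fully reported distribution. The lower bounds in Sections 4 and 5 hold for *every* report space (Theorems 4–6). They start from the hedges that witness non-identifiability (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), and Theorem 4 uses a randomisation technique from secure computation (Kilian, 1988; Feige et al., 1994).

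The role of unknown propensities recalls Robins and Ritov (1997), but difficulty of estimation does not explain our results. Back-door adjustment with a continuous covariate and an unknown, forecast-dependent propensity needs only two observations, provided that only the action reacts to the forecast.

## 2 A graphical criterion for eliciting correct forecasts

Let $G$ be an acyclic directed mixed graph on $\{F\}\cup V$ with no arrowhead at the forecast $F$. Each $v\in V$ is observed and takes values in a standard Borel space $\mathcal X_v$. This space carries a reference probability measure $\mu_v$, which is uniform if $\mathcal X_v$ is finite, and we put $\mu=\bigotimes_v\mu_v$. We say that $v$ has *at least $k$ states* if $\mathcal X_v$ splits into $k$ sets of positive measure, and *infinitely many* if this holds for all $k$. Every variable has at least two states.

The data are generated from independent latent variables, each feeding into a set of vertices that are pairwise joined by bidirected edges. Each $v\in V$ has a *mechanism*, which is a bounded $\mu_v$-density given its latent variables and its parents in $V$.

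**Definition 1.** A *background* $\theta$ consists of the latent variables and the mechanisms of the vertices that are not children of $F$. A *response* $\rho$ consists of mechanisms for the children of $F$. The pair $(\theta,\rho)$ is *admissible* if the joint density of $X_V$ is bounded away from zero. Given a set $\mathcal F$ of reports, a *model* $M$ is a background together with an arbitrary assignment of an admissible response to each report $F\in\mathcal F$. The resulting law of $X_V$ is $P_M(\cdot\mid\mathrm{do}(F))$.

The *target* is the kernel $P_M(Y\mid\mathrm{do}(A))$, for disjoint nonempty $A,Y\subseteq V$. Kernels that agree for almost every $a$ are regarded as equal. We assume throughout that every directed path from $F$ to $Y$ meets $A$. The target then depends only on the background, so a correct forecast always exists.

**Definition 2.** An *$n$-observation scheme* consists of

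- a set $\mathcal F$ of reports;
- a map $\phi$ that reads from each report a kernel $\phi(F)$ from $\mathcal X_A$ to $\mathcal X_Y$;
- a score $S(F,x^1,\dots,x^n)$ that is $\mu^{\otimes n}$-integrable for each $F$.

The expected score $\bar S(F,M)$ is taken over independent $x^i\sim P_M(\cdot\mid\mathrm{do}(F))$. A report is *optimal* if it maximises $\bar S(\cdot,M)$, and *correct* if $\phi(F)$ is the target. The scheme is *strictly proper* if in every model an optimal report exists and all optimal reports are correct. We write $n^*$ for the least $n\ge1$ that admits a strictly proper scheme, with $n^*=\infty$ if there is none.

A report may thus contain propensities, nuisance parameters or a full description of the model.

**Example 1.** Patients receive a triage code $Z$ that depends on the published forecast and on unrecorded frailty. The treatment $A$ is chosen from the code and the forecast. The outcome $Y$ depends on treatment and frailty. This gives the *triage graph*
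$$F\to Z\to A\to Y,\qquad F\to A,\qquad Z\leftrightarrow Y.$$
Writing $P$ for the observed law under any fixed forecast, the back-door formula gives
$$P_M(y\mid\mathrm{do}(a))=\sum_zP(z)P(y\mid z,a).\tag{1}$$
Both factors depend on the forecast, but the sum does not. This is a constraint of the kind found by Verma and Pearl (1990).

Two graphs on $V$ are relevant. The graph $G^{\rm fix}$ is obtained by deleting $F$, and describes the data under a fixed forecast. The graph $G^{\rm hid}$ also has a bidirected edge between any two children of $F$. It is the latent projection that hides $F$, and describes data pooled over unrecorded forecasts.

A *district* is a connected component for the bidirected edges, and every vertex counts as its own ancestor. Let $Y^*$ be the set of ancestors of $Y$ in the induced subgraph $G^{\rm fix}[V\setminus A]$. It contains no child of $F$, so the two graphs induce the same subgraph on it. We call the districts of this subgraph the districts of $Y^*$.

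**Definition 3.** Let $G'\in\{G^{\rm fix},G^{\rm hid}\}$. A *hedge* in $G'$ for a district $C$ of $Y^*$ is a set $H\supsetneq C$ such that $G'[H]$ has one district and every vertex of $H$ is an ancestor of $C$ in $G'[H]$. The target is *identifiable in $G'$* if no district of $Y^*$ has a hedge in $G'$.

This is the standard complete criterion for identifiability, and it can be checked in polynomial time (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Our main result follows; proofs are collected in Appendix B.

**Theorem 1.** *If every variable has infinitely many states, then*
$$n^*=\begin{cases}1&\text{if the target is identifiable in }G^{\rm hid}\text{ and }F\text{ is not an ancestor of }Y,\\ 2&\text{if the target is identifiable in }G^{\rm hid}\text{ and }F\text{ is an ancestor of }Y,\\ \infty&\text{if the target is not identifiable in }G^{\rm hid}.\end{cases}$$
*The first two cases hold for all sample spaces.*

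In the triage graph, hiding $F$ adds the edge $Z\leftrightarrow A$ and makes $\{Z,A,Y\}$ a hedge. **A target can therefore be forecast-invariant and identifiable under every forecast, and still be impossible to elicit.** Deleting any one of the edges $F\to Z$, $F\to A$ or $Z\leftrightarrow Y$ gives $n^*=2$.

## 3 Eliciting correct forecasts with two observations

For independent observations $x,x'$, the payment $-h(x)h(x')$ has expectation $-(\mathbb Eh)^2$. It enforces the equation $\mathbb Eh=0$. Every report satisfying the equation earns zero in expectation, whatever distribution it induces, so the forecaster gains nothing by steering. The task is to express the target through such linear equations, using only quantities that the forecast does not change.

**Example 2.** Remove $F\to A$ from the triage graph, and take finite sample spaces. Ask for a positive propensity $g(a\mid z)$ as well as the forecast $f(y\mid a)$. Let $h$ be the vector with entries
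$$1\{Z=z\}\big(1\{A=a\}-g(a\mid z)\big)\qquad\text{and}\qquad\frac{1\{A=a,Y=y\}}{g(a\mid Z)}-f(y\mid a),$$
and pay $-\langle h(x),h(x')\rangle$. The first entries have mean zero exactly when $g$ is correct. Given that, the second entries have mean zero exactly when $f$ equals (1). If the edge $F\to A$ is restored, the report $g$ can be self-defeating and the argument fails.

In general one alternates between marginalising and dividing by reported invariant kernels. This succeeds whenever $G^{\rm hid}$ has no hedge.

**Theorem 2.** *If the target is identifiable in $G^{\rm hid}$, then there is a strictly proper two-observation scheme with scores in $[-1,1]$.*

In particular, two observations suffice in every graph without bidirected edges. They also suffice for every identifiable effect when $F$ has a single child, since then $G^{\rm hid}=G^{\rm fix}$. This covers back-door and front-door problems with continuous actions in which only the action reacts.

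### 3.1 Necessity of the second observation

One might hope to manage with one observation when the forecast acts far upstream, by asking for the intermediate mechanisms and reweighting. This is never possible.

**Theorem 3.** *If $F$ is an ancestor of $Y$, then $n^*\ge2$. If $F$ is not an ancestor of $Y$ and the target is identifiable in $G^{\rm hid}$, then $n^*=1$.*

## 4 Impossibility of eliciting correct forecasts with finite batches

When the criterion fails, even approximate correctness is out of reach. Define the *error* of a report as
$$\int d_{\rm TV}\big(\phi(F)(\cdot\mid a),\,P_M(Y\mid\mathrm{do}(a))\big)\,\mu_A(\mathrm da)\in[0,1].$$

**Theorem 4.** *Suppose that the target is not identifiable in $G^{\rm hid}$. For every $n$ and $\varepsilon\in(0,1)$ there is a $k_0$ with the following property. If all variables have at least $k_0$ states, then every $n$-observation scheme has a model in which either no report is optimal, or some optimal report has error greater than $1-\varepsilon$.*

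The proof embeds one problem in every hedge. In this problem an outcome depends on a sum of independent variables whose laws react to the forecast, and the target is the unweighted average of its conditional laws. A batch of fixed size reaches only a few values of the sum. We use this to construct backgrounds with nearly disjoint targets whose batches have exactly the same law after averaging over responses. Exact equality matters, because a score can place arbitrarily large stakes on rare events.

## 5 Batch sizes on finite sample spaces

On finite sample spaces an identifiable target is a rational function of the observed law. Clearing denominators and squaring gives a strictly proper score. If $G^{\rm hid}$ has a hedge, however, the batch must grow with the number of states.

**Theorem 5.** *Let all sample spaces be finite with at least $2k\ge4$ states, and let $F$ have $d$ children. If the target is not identifiable in $G^{\rm fix}$, then $n^*=\infty$. If it is identifiable in $G^{\rm fix}$ but not in $G^{\rm hid}$, then $d\ge2$ and*
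$$\max\big\{3,\,(2k)^{1/(d-1)}\big\}\;\le\;n^*\;\le\;2|V|\big(|V|\,|\mathcal X_V|\big)^{|V|}.$$

Hence $n^*\le2$ is equivalent to identifiability in $G^{\rm hid}$ as soon as all variables have four states. For the triage graph we find the exact value.

**Theorem 6.** *In the triage graph with finite sample spaces and $|\mathcal X_Z|=k\ge2$, we have $n^*=2k+2$.*

The lower bounds in Theorems 5 and 6 use responses from an arbitrarily small neighbourhood of one response. **They remain valid when overlap is uniform and the influence of the forecast is known to be arbitrarily weak.** With no influence at all, one observation would suffice for any identifiable target.

## 6 Discussion

Existence, identifiability and elicitability of a correct causal forecast are different properties, and each can be read from the graph. For a principal, the criterion shows which reactions to the forecast are harmful. In Example 1, shielding either triage or treatment from the forecast reduces the batch from $2k+2$ to two.

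The lower bounds depend on the whole report being able to affect the world, as it can when the principal herself acts on it. Suppose instead that the forecaster can add a sealed message with no causal effect. She can then name the law $\hat P$ that her public forecast will induce, chosen among the laws from which identification returns that forecast. Two observations enforce the equations $\mathbb E[1_B-\hat P(B)]=0$ over a countable generating algebra. With sealed messages, identifiability in $G^{\rm fix}$ is therefore enough.

We have assumed positivity, independent observations, and a forecaster who knows the model. We have not treated effects conditional on covariates, and the exact exponent in Theorem 5 remains open for general graphs.

## A Background on causal models

### A.1 Factorisation

This material follows Tian and Pearl (2002). Fix an admissible pair with mechanisms $p_v$ and latent variables $U$. For $T\subseteq V$ put
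$$Q[T](x)=\mathbb E_U\prod_{v\in T}p_v(x_v\mid x_{\mathrm{pa}(v)},U).$$
Then $Q[V]$ is the observed density. If $c$ bounds the mechanisms, then $Q[V]\le c^{|V\setminus T|}Q[T]$, so each $Q[T]$ is bounded above and away from zero. Call $T$ *$F$-free* if it contains no child of $F$. In that case $Q[T]$ depends only on the background.

Fix a topological order, and for $v\in T$ write $q_v^T=Q[T_{\le v}]/Q[T_{<v}]$.

- **(Q1)** If $T'\subseteq T$ and no directed edge leads from $T\setminus T'$ to $T'$, then $Q[T']=\int Q[T]\,\mathrm d\mu_{T\setminus T'}$. In particular, $Q[T]$ determines every $q_v^T$.
- **(Q2)** If $R\subseteq T$ and no bidirected edge of $G$ joins $R$ to $T\setminus R$, then $Q[T]=Q[R]\,Q[T\setminus R]$. Moreover $q_v^T=q_v^R$ for $v\in R$, and $Q[R]=\prod_{v\in R}q_v^T$.

For (Q1), integrate in reverse topological order. For (Q2), the two sets share no latent variable. Applying the resulting factorisation to $T_{\le v}$ and $T_{<v}$ gives $q_v^T=q_v^R$, and the product telescopes.

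The density of $X_{V\setminus A}$ under $\mathrm{do}(a)$ is $Q[V\setminus A]$. By (Q1) and (Q2), the target has density
$$\int\prod_{C\text{ district of }Y^*}Q[C]\;\mathrm d\mu_{Y^*\setminus Y}.\tag{2}$$

### A.2 Identification

Fix $G'\in\{G^{\rm fix},G^{\rm hid}\}$ and a district $C$ of $Y^*$. Set $D_0=V$ and
$$T_i=\text{the ancestors of }C\text{ in }G'[D_i],\qquad D_{i+1}=\text{the district of }G'[T_i]\text{ containing }C.\tag{3}$$
These sets decrease, and within $|V|$ rounds they stabilise at $C$ or at a hedge for $C$. By (Q1) and (Q2), $Q[D_i]$ determines $Q[T_i]$, which determines $Q[D_{i+1}]$. If there is no hedge, then any one of these functions determines $Q[C]$. All these operations respect equality almost everywhere.

### A.3 Finite models

We build counterexamples on finite alphabets. To transfer them, split $\mathcal X_v$ into cells of positive measure, one for each letter. Let every mechanism read only the cells of its parents, choose a cell, and draw from $\mu_v$ conditioned on that cell. This preserves admissibility and the interventional laws of the cells. Every score becomes a function of the letters by averaging over the cells. It therefore suffices that each variable has at least as many states as letters.

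## B Proofs

Theorem 1 follows from Theorems 2, 3 and 4.

### B.1 Section 3

**Proof of Theorem 2.** For each district $C$ of $Y^*$, run (3) in $G^{\rm hid}$. We suppress $C$ from the notation. The recursion reaches the $F$-free set $C$, so there is a first index $\ell\ge0$ such that $D_{\ell+1}$ is $F$-free. Put
$$R_i=T_i\setminus D_{i+1}\quad(i<\ell),\qquad R_\ell=D_{\ell+1}.$$
For $i<\ell$ the district $D_{i+1}$ contains a child of $F$. By the definition of $G^{\rm hid}$ it contains all children of $F$ in $T_i$. Hence every $R_i$ is $F$-free. Also, (Q2) applies to $R_i\subseteq T_i$.

*Reports.* Let $q(\theta)$ be the tuple of all functions $q_v^{R_i}$, over all $C$, $i\le\ell$ and $v\in R_i$. It depends only on the background. It determines each $Q[D_{\ell+1}]$, hence each $Q[C]$, and hence the target (2). Let $\mathcal F$ be the set of tuples that arise from admissible pairs, and let $\phi$ return the target they determine.

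*Equations.* Fix a report $F=(f_{i,v})$. Define linear operators on bounded functions $p$ on $\mathcal X_V$ by
$$J_0p=\int p\,\mathrm d\mu_{V\setminus T_0},\qquad J_{i+1}p=\int\frac{J_ip}{\prod_{v\in R_i}f_{i,v}}\,\mathrm d\mu_{D_{i+1}\setminus T_{i+1}}\quad(i<\ell),$$
$$E_{i,v}\,p=\int J_ip\,\mathrm d\mu_{(T_i)_{>v}}-f_{i,v}\int J_ip\,\mathrm d\mu_{(T_i)_{\ge v}}\quad(v\in R_i).$$
Let $p$ be the density induced by $F$ in a model with background $\theta$. Suppose that the entries of $F$ with index below $i$ agree with those of $q(\theta)$. Then $J_ip=Q[T_i]$ by (Q1) and (Q2), and so
$$E_{i,v}\,p=Q[(T_i)_{<v}]\,\big(q_v^{R_i}-f_{i,v}\big).$$
The first factor is positive. By induction on $i$, all functions $E_{i,v}\,p$ vanish almost everywhere if and only if $F=q(\theta)$ almost everywhere.

*Score.* Each of the finitely many operators $E=E_{i,v}$ is built from partial integrations and multiplications by bounded functions. These operations are self-adjoint on $L^2(\mu)$ and bounded for the supremum norm. Let $B_1,B_2,\dots$ enumerate an algebra generating the Borel sets of $\mathcal X_V$. For fixed $F$, the functions $h_{E,j}=E^*1_{B_j}$ are then uniformly bounded. Put
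$$S(F,x,x')=-c_F\sum_E\sum_j2^{-j}h_{E,j}(x)\,h_{E,j}(x'),$$
with $c_F>0$ small enough that $|S|\le1$. Then
$$\bar S(F,M)=-c_F\sum_E\sum_j2^{-j}\Big(\int_{B_j}Ep\,\mathrm d\mu\Big)^2\le0.$$
Equality holds exactly when $F=q(\theta)$ almost everywhere. So the maximum is attained, and only at correct reports. ∎

**Proof of Theorem 3.** We begin with the second statement. The set $T$ of ancestors of $Y$ is $F$-free, so the law of $X_T$ does not depend on the report. This law determines each $Q[T_0]$ in (3), and hence the target. Let the reports be the possible laws $\hat P$ of $X_T$, and use the strictly proper score $-\sum_j2^{-j}(\hat P(B_j)-1_{B_j}(x_T))^2$, where the $B_j$ form a generating algebra of $\mathcal X_T$.

For the first statement, take a directed path $F\to v_1\to\dots\to v_\ell\in Y$. The path meets $A$, so $\ell\ge2$. Give each $v_i$ two letters and all other variables one letter. Consider Markov chains along the path, with parameters $\pi=(\pi_1,\dots,\pi_\ell)$. Here $\pi_1\in(0,1)$ is the probability that $v_1=1$. For $i\ge2$, the pair $\pi_i\in(0,1)^2$ lists the probabilities that $v_i=1$ given the two values of $v_{i-1}$. We let only $\pi_1$ depend on the report.

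Suppose that a one-observation scheme is strictly proper, and let $s_F(\pi)$ be the expected score of $F$ under $\pi$. It is affine in each $\pi_i$. Constant responses are allowed, so $\Phi(\pi)=\max_Fs_F(\pi)$ exists.

*Step 1: $\Phi$ does not depend on $\pi_1$.* Let $\pi$ and $\tilde\pi$ differ only in the first entry, and let $\tilde F$ attain $\Phi(\tilde\pi)$. Write $\pi^t$ and $\tilde\pi^t$ for the results of adding a small $t\neq0$ to both entries of $\pi_\ell$. This adds $t$ to the interventional probability that $v_\ell=1$, so it makes $\tilde F$ incorrect. Consider the model that produces $\tilde\pi^t$ after $\tilde F$ and $\pi^t$ after all other reports. Strict properness gives
$$s_{\tilde F}(\tilde\pi^t)<\Phi(\pi^t).$$
The function $t\mapsto\Phi(\pi^t)$ is finite and convex near zero, hence continuous. Letting $t\to0$ gives $\Phi(\tilde\pi)\le\Phi(\pi)$, and equality follows by symmetry.

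*Step 2: induction along the path.* Suppose that $\Phi$ does not depend on $\pi_1,\dots,\pi_i$. For $h\in\{0,1\}^i$, let $s_{F,h}(\pi_{>i})$ be the expected score given that the chain starts with $h$. Letting $\pi_{\le i}$ concentrate on $h$ shows that $s_{F,h}\le\Phi$ for all $F$. Now $s_F(\pi)$ is an average of the $s_{F,h}$ with positive weights. So if $F$ attains $\Phi(\pi)$, then
$$s_{F,h}(\pi_{>i})=\Phi(\pi)\quad\text{for every }h.\tag{4}$$
Thus $\Phi=\max_Fs_{F,h}$ for each $h$. If $i<\ell$, the right side depends on $\pi_{i+1}$ only through the entry indexed by $h_i$. Taking both values of $h_i$ shows that $\Phi$ does not depend on $\pi_{i+1}$.

It follows that $\Phi$ is constant. By (4) with $i=\ell$, a report that is optimal for one $\pi$ earns this constant on every configuration of letters. It is therefore optimal for every $\pi$, although the targets differ. This is a contradiction. ∎

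### B.2 Section 4

Fix a district $C$ of $Y^*$ and a hedge $H$ for it in $G^{\rm hid}$. Let $H_1,\dots,H_r$ be the districts of $G^{\rm fix}[H]$, with $C\subseteq H_1$. If $r\ge2$, then each $H_j$ contains a child $v_j$ of $F$, because only edges between children of $F$ can connect these districts in $G^{\rm hid}$. If $r=1$, choose any $v_1\in H\setminus C$. In both cases $v_j\notin C$.

The *sum experiment* has as parameters a positive kernel $K$ from $\mathbb Z_k$ to $\mathbb Z_m$, and distributions $\pi_1,\dots,\pi_r$ on $\mathbb Z_k$ of which $\pi_2,\dots,\pi_r$ are positive. One draws independent $W_j\sim\pi_j$ and then $O\sim K(\cdot\mid W_1+\dots+W_r)$. One observes $(W_2,\dots,W_r,O)$.

**Lemma 1.** *Fix $k,m\ge2$ and $\delta\in(0,1)$. There are finite alphabets, latent variables, a Markov kernel $\Gamma$ and a function $o(x_Y)\in\mathbb Z_m$ such that every sum experiment is realised by mechanisms with these properties:*

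*(a) $\pi_j$ enters only the mechanism of $v_j$;*

*(b) the law of $X_V$ is positive, and is the image under $\Gamma$ of the law of $(W_2,\dots,W_r,O)$;*

*(c) under every $\mathrm{do}(a)$, the law of $o(X_Y)$ is within total variation distance $\delta$ of $\frac1k\sum_\lambda K(\cdot\mid\lambda)$.*

**Proof.** Vertices in $H$ have a first coordinate $x_v$, and vertices in $Y^*$ have a second coordinate. A missing coordinate is constant.

*Step 1: passing the sum to $C$.* For each $v\in H\setminus C$ choose a child $v^+\in H$. By acyclicity, iterating $v\mapsto v^+$ leads to $C$. Choose a bidirected spanning tree of each $H_j$, where the tree of $H_1$ contains a spanning tree of $C$.

Give each tree edge not inside $C$ an independent uniform latent *pad* in $\mathbb Z_k$, with sign $+$ at one end and $-$ at the other. Let $b_v$ be the signed sum of the pads at $v$. Let $v_j$ draw $W_j$ privately, and set
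$$I_v=b_v+\sum_{u:\,u^+=v}x_u\quad(v\in H),\qquad x_v=I_v+\sum_{j:\,v_j=v}W_j\quad(v\in H\setminus C).$$
The pads cancel in the sum over $H$, so $\sum_{H}I_v=\sum_{H\setminus C}x_v$. Therefore
$$\Lambda:=\sum_{c\in C}I_c=W_1+\dots+W_r.$$

*Step 2: evaluating $K$ inside $C$.* Each $c\in C$ knows only its own input $I_c$. We use Kilian's randomisation to publish a draw from $K(\cdot\mid\Lambda)$ and nothing else.

Let $\Omega=\mathbb Z_k\times\mathbb Z_m$, and take a walk $c_1,\dots,c_\ell$ along the tree of $C$ that visits every vertex. Let $\tau_i$ be translation of $\Omega$ by $(I_{c_i},0)$ if step $i$ is the first visit to $c_i$, and the identity otherwise. Take independent uniform permutations $\sigma_0,\dots,\sigma_\ell$ of $\Omega$. For $0<i<\ell$, the permutation $\sigma_i$ is a latent variable shared by $c_i$ and $c_{i+1}$. The permutations $\sigma_0$ and $\sigma_\ell$ are private to $c_1$ and $c_\ell$ respectively.

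The vertex $c_\ell$ privately draws $O_\lambda\sim K(\cdot\mid\lambda)$ for every $\lambda$, and defines $h(\lambda,z)=z+O_\lambda$. This map $\Omega\to\mathbb Z_m$ is *balanced*, meaning that it takes each value $k$ times. The first coordinates of $C$ consist of
$$\omega=\sigma_0(0,0)\ \text{ at }c_1,\qquad\gamma_i=\sigma_i\tau_i\sigma_{i-1}^{-1}\ \text{ at }c_i,\qquad\tilde h=h\sigma_\ell^{-1}\ \text{ at }c_\ell.$$
So $x_C$ ranges over tuples of a point, $\ell$ permutations and a balanced map. It *decodes* to
$$\tilde h\gamma_\ell\cdots\gamma_1(\omega)=h(\Lambda,0)=O_\Lambda=:O.$$

Condition on the pads, the $W_j$ and $h$. The map $(\sigma_0,\dots,\sigma_\ell)\mapsto(\gamma_1,\dots,\gamma_\ell,\sigma_\ell)$ is a bijection, so the latter permutations are independent and uniform. The pair
$$(\gamma_\ell\cdots\gamma_1(\omega),\tilde h)=(\sigma_\ell(\Lambda,0),h\sigma_\ell^{-1})$$
is uniform among pairs of a point and a balanced map with value $O$ at that point, since the symmetric group acts transitively on such pairs. Hence $x_C$ is uniform among the tuples that decode to $O$.

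*Step 3: passing the result to $Y$.* The second coordinate of $v\in Y^*$ records $x_c$ for each $c\in C$ that is an ancestor of $v$ within $Y^*$. The vertex takes each entry from its own first coordinate or from the record of a fixed parent in $Y^*$. Independently, with probability $\delta/|V|$, it replaces its record by a uniform one. Every $c\in C$ is an ancestor of $Y$ within $Y^*$. So we can let $o(x_Y)$ read $x_C$ from fixed positions in the records of $Y$ and decode it. Property (a) is clear.

*Step 4: the observed law.* For $v\in H\setminus C$ put
$$e_v=x_v-\sum_{u^+=v}x_u=b_v+\sum_{j:\,v_j=v}W_j.$$
The map from $x_{H\setminus C}$ to $e$ is a triangular bijection. On a tree, the pads correspond bijectively to their signed sums at all vertices but one. Given $W_1,\dots,W_r$, it follows that for $j\ge2$ the vector $e_{H_j}$ is uniform subject to having sum $W_j$. Contracting $C$ to one vertex shows that $e_{H_1\setminus C}$ is uniform.

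Given the $W_j$, these vectors are independent of each other and, by Step 2, of $(O,x_C)$. The first coordinates are thus generated from $(W_2,\dots,W_r,O)$ by a fixed kernel, and every configuration has positive probability. The second coordinates are generated from the first by a fixed positive kernel. This proves (b).

*Step 5: the interventional law.* Let $H'\supseteq C$ consist of the vertices of $H$ whose path $v,v^+,\dots$ to $C$ avoids $A$. Then $H'\subseteq Y^*$. Under $\mathrm{do}(a)$, summing the equations of Step 1 over $H'$ gives
$$\Lambda=\sum_{v\in H'}b_v+\sum_{j:\,v_j\in H'}W_j+\text{a constant depending on }a.$$
Since $v_1\notin C$, some tree edge joins $C$ to a vertex of $H_1\setminus C$. That vertex lies outside $Y^*$, because $C$ is a district of $Y^*$. The pad of this edge therefore occurs exactly once in the sum, and $\Lambda$ is uniform. No vertex of $Y^*$ is intervened on, so $o(X_Y)=O_\Lambda$ with probability at least $1-\delta$. This proves (c). ∎

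A *word* is a map $\kappa:\mathbb Z_k\to\mathbb Z_m$, and its *shifts* are the words $\kappa(\eta+\cdot)$. Call $\kappa$ *$N$-universal* if for every $B\subseteq\mathbb Z_k$ with $|B|\le N$, every map $B\to\mathbb Z_m$ is the restriction of a shift of $\kappa$.

**Lemma 2.** *Fix $N$, $m$ and $\delta\in(0,1)$. For all large $k$ and each $i\in\mathbb Z_m$, there is an $N$-universal word $\kappa_i$ in which a fraction at least $1-2\delta$ of the letters equal $i$.*

**Proof.** Draw the letters independently, each uniform with probability $\delta$ and equal to $i$ otherwise. By Markov's inequality the frequency condition holds with probability at least $1/2$.

A set of size $N$ meets its translate by $\eta$ for at most $N^2$ values of $\eta$, so it has at least $k/N^2$ pairwise disjoint translates. Each of these shows a prescribed pattern with probability at least $(\delta/m)^N$, independently. Universality thus fails with probability at most $(km)^N\exp(-(\delta/m)^Nk/N^2)$, which tends to zero. ∎

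Put $K_\kappa(z\mid\lambda)=(1-\delta)1\{z=\kappa(\lambda)\}+\delta/m$. For positive $\pi=(\pi_2,\dots,\pi_r)$ let
$$P_{\pi,\kappa}(w_2,\dots,w_r,z)=K_\kappa(z\mid w_2+\dots+w_r)\prod_{j\ge2}\pi_j(w_j).$$

**Lemma 3.** *Let $r\ge2$, and let the words $\kappa_i$, $i\in\mathbb Z_m$, be $n^{r-1}$-universal. Let $\mathcal C_i$ be the convex hull of the laws $P_{\pi,\kappa}^{\otimes n}$, where $\pi$ is positive and $\kappa$ is a shift of $\kappa_i$. Then $\bigcap_i\mathcal C_i\ne\emptyset$.*

**Proof.** Otherwise the convex set $\prod_i\mathcal C_i$ misses the diagonal subspace. Two disjoint nonempty convex sets in finite dimension are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). A linear functional bounded on one side on a subspace vanishes there. We obtain functions $g_i$ of the batch with $\sum_ig_i=0$, such that $\sum_i\mathbb E_{P_i}g_i$ is nonnegative on $\prod_i\mathcal C_i$ and positive somewhere.

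Let $c_i=\inf_{P\in\mathcal C_i}\mathbb E_Pg_i$, so that $\sum_ic_i\ge0$. Replace $g_i$ by $g_i-c_i+\frac1m\sum_jc_j$. This preserves the properties above and ensures that $\mathbb E_Pg_i\ge0$ on $\mathcal C_i$.

Let $\nu=(\nu_{j,w})$ count how often $W_j=w$ in a batch, and write $\pi^\nu=\prod_{j,w}\pi_j(w)^{\nu_{j,w}}$. For every word $\kappa$,
$$\mathbb E_{P_{\pi,\kappa}^{\otimes n}}\,g_i=\sum_\nu\pi^\nu g_{i,\nu}(\kappa).\tag{5}$$
The coefficient $g_{i,\nu}(\kappa)$ depends on $\kappa$ only at the sums $w_2+\dots+w_r$ with all $\nu_{j,w_j}>0$. There are at most $n^{r-1}$ such sums.

Consider the $\nu$ for which some $g_{i,\nu}$ is not the zero function. This set is finite and nonempty, so there is a vector $y$ for which $\langle y,\nu\rangle$ has a unique maximiser $\nu^*$ on it. Substitute $\pi_j(w)\propto e^{ty_{j,w}}$ in (5). The normalising factor is the same for all $\nu$, so the monomial $\pi^{\nu^*}$ dominates as $t\to\infty$.

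Hence $g_{i,\nu^*}(\kappa)\ge0$ for every $i$ and every shift $\kappa$ of $\kappa_i$. By universality this holds for every word $\kappa$. But $\sum_ig_{i,\nu^*}=0$, so all $g_{i,\nu^*}$ vanish. This contradicts the choice of $\nu^*$. ∎

**Proof of Theorem 4.** Take $m>2/\varepsilon$, $\delta=\varepsilon/8$ and $N=n^{r-1}$. Take $k$ and the words $\kappa_i$ from Lemma 2, and let $k_0$ be the size of the largest alphabet in Lemma 1.

If $r\ge2$, then the kernel $K_{\kappa_i}$ defines a background $\theta_i$ by Lemma 1(a), and $(\pi_1,\dots,\pi_r)$ defines a response. Taking $\pi_1$ to be a point mass shifts the word. By Lemmas 3 and 1(b), there is one law $\bar P$ on batches that is, for each $i$, a finite mixture of batch laws with background $\theta_i$.

If $r=1$, use $K_{\kappa_i}$ and let $\pi_1$ be a point mass at a zero of $\kappa_i$. This gives $m$ admissible pairs with the same observed law, so the same conclusion holds for their backgrounds $\theta_i$.

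By Lemma 1(c), under $\theta_i$ and any $\mathrm{do}(a)$, the event $\{o=i\}$ has probability at least
$$(1-\delta)(1-2\delta)-\delta\ge1-\varepsilon/2.$$
Call a report *$i$-accurate* if its error under $\theta_i$ is at most $1-\varepsilon$. Any kernel gives one of the $m$ disjoint events $\{o=i\}$ an average probability of at most $1/m<\varepsilon/2$. So no report is $i$-accurate for all $i$.

Let $\bar s(F)$ be the expected score of $F$ under $\bar P$. Define a model $M_i$ with background $\theta_i$, using the responses in its mixture. After an $i$-accurate report $F$, it uses a response with expected score at most $\bar s(F)$. After any other report $F$, it uses one with expected score at least $\bar s(F)$.

Suppose that each $M_i$ has an optimal report $F_i$, and that all its optimal reports are $i$-accurate. Then every $F$ that is not $i$-accurate satisfies
$$\bar s(F)\le\bar S(F,M_i)<\bar S(F_i,M_i)\le\bar s(F_i).$$
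A report with the largest $\bar s$ among the $F_i$ is therefore $i$-accurate for all $i$, which is impossible. ∎

### B.3 Section 5

The next lemma gives a first-order condition without any regularity in the report.

**Lemma 4.** *Let $\theta_t$, for $t$ in an open interval, be backgrounds with pairwise distinct targets. Let $\mathcal R$ be a compact set of responses admissible for all of them. Suppose that a scheme is strictly proper, and that each expected score $s_F(t,\rho)$ is continuous in $\rho$ and differentiable in $t$. Then there are a nonconstant $s=s_F$, a point $t_0$ and constants $\alpha,\beta$ such that*
$$s(t_0,\rho)=\alpha\quad\text{and}\quad\partial_ts(t_0,\rho)=\beta\qquad\text{for all }\rho\in\mathcal R.$$

**Proof.** Consider the model with background $\theta_t$ that answers each correct report with its worst response in $\mathcal R$, and each incorrect report with its best. Let $F_t$ be optimal in this model. Write $s_t=s_{F_t}$ and $\alpha(t)=\min_\rho s_t(t,\rho)$. For $u\ne t$ the report $F_u$ is incorrect under $\theta_t$, so
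$$\alpha(t)>s_u(t,\rho)\qquad\text{for all }u\ne t\text{ and }\rho\in\mathcal R.\tag{6}$$

If $s_u(u,\rho)>\alpha(u)$ for some $\rho$, then (6) makes $u$ a strict local minimum of $\alpha$. Otherwise $s_u(u,\cdot)\equiv\alpha(u)$. Suppose in this case that $\partial_ts_u(u,\rho_1)<q<\partial_ts_u(u,\rho_2)$ for a rational $q$. Apply (6) with $\rho_1$ for $t<u$ and with $\rho_2$ for $t>u$. This makes $u$ a strict local minimum of $\alpha(t)-qt$.

Any real function on an interval has at most countably many strict local minima. So for all but countably many $u$, both $s_u(u,\cdot)$ and $\partial_ts_u(u,\cdot)$ are constant on $\mathcal R$. By (6), at most one of the functions $s_u$ is constant. Any remaining $u$ serves as $t_0$. ∎

**Proof of Theorem 5.** *Upper bound.* Let $P$ be the vector of observed probabilities. Say that a function on $\mathcal X_V$ has *degree at most $e$* if its values can be written as $N_x(P)/D(P)$, with polynomials of degree at most $e$ that are positive at positive $P$.

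The density $Q[V]$ has degree at most one, and integration does not raise the degree. By (Q2), each value of $Q[D_{i+1}]$ is a product of at most $|V|$ ratios of integrals of $Q[T_i]$. After passing to a common denominator, one round of (3) thus multiplies the degree by at most $|V||\mathcal X_V|$.

Run (3) in $G^{\rm fix}$ and apply (2). The target probabilities become $N_{a,y}(P)/D(P)$, with degrees at most $e=|V|(|V||\mathcal X_V|)^{|V|}$. A polynomial of degree at most $2e$ in $P$ is the expectation of a function of $2e$ observations, since each monomial is the expectation of a product of indicators. Let the reports be kernels $F$, and choose a score with expectation
$$-\sum_{a,y}\big(N_{a,y}(P)-F(y\mid a)D(P)\big)^2.\tag{7}$$
This is zero for the correct report and negative for all others.

*A construction with small alphabets.* Choose the hedge $H$ in $G^{\rm fix}$ if one exists. Then $r=1$ in the first case of the theorem, and $2\le r\le d$ in the second. We keep Step 1 of Lemma 1 and replace Steps 2 and 3. Fix $t\in(-\frac12,\frac12)$.

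Each tree edge inside $C$ now carries a uniform sign and an independent uniform guess of the vector $(I_c)_{c\in C}$. A vertex is *content* if the guesses on its edges coincide and are right about its own input. If $|C|=1$, the vertex is content and uses its input as the guess. Each $c\in C$ outputs the product of the signs on its edges and a private sign, chosen as follows:

- If $c$ is not content, the private sign is uniform.
- If $c$ is content and is a fixed root of the tree, the private sign has mean $t+\frac12 1\{\text{the guess sums to }0\}$.
- Otherwise the private sign is $1$.

All vertices are content exactly when all guesses are right. This has probability $\gamma=k^{-|C|(|C|-1)}$, whatever the inputs are. Given the inputs, $x_C$ is therefore uniform subject to its product $O$, and
$$\mathbb E[O\mid(I_c)_{c\in C}]=\gamma\big(t+\tfrac12 1\{\Lambda=0\}\big).$$

For the second coordinates, let each vertex of $Y^*\setminus Y$ select a child in $Y^*$. The second coordinate of $v\in Y^*$ is the product of an independent sign of mean $\frac12$, the second coordinates of the vertices that selected $v$, and $x_v$ if $v\in C$.

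No vertex uses more than $2k$ letters. Properties (a) and (b) of Lemma 1 hold by the same proof. By Step 5, under $\mathrm{do}(a)$ the product of the second coordinates in $Y$ has mean $2^{-|Y^*|}\gamma(t+\frac1{2k})$. So distinct values of $t$ give distinct targets.

If $r=1$, the observed law depends only on $t+\pi_1(0)/2$. Two models with constant responses then have the same expected scores and different targets, and $n^*=\infty$.

*Lower bound for $r\ge2$.* Given $W_2,\dots,W_r$ with sum $w$, the mean of $O$ is $\gamma\xi_w$, where $\xi_w=t+\pi_1(-w)/2$. The pair $(t,\pi_1)$ is an affine coordinate system for $\xi\in\mathbb R^k$.

Suppose that an $n$-observation scheme is strictly proper. Apply Lemma 4 with $\mathcal R$ a product of small closed balls of positive distributions. As in (5),
$$s=\sum_\nu\pi^\nu s_\nu(\xi),\qquad 1=\sum_\nu m_\nu\pi^\nu,$$
where the $m_\nu$ are positive integers. Each monomial of $s_\nu$ is a product of factors $\xi_w$ over a subset of the observations in some batch with counts $\nu$, where $w$ is the sum in that observation.

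The $\pi^\nu$ are homogeneous of degree $n$ in each $\pi_j$, so they are linearly independent on any open set of distributions. Put $L=t-t_0=\frac1k\sum_w\xi_w-\frac1{2k}-t_0$. By Lemma 4, the polynomial $s_\nu-m_\nu(\alpha+\beta L)$ and its $t$-derivative vanish on an open subset of the hyperplane $L=0$. Hence
$$L^2\ \text{ divides }\ s_\nu-m_\nu(\alpha+\beta L)\qquad\text{for every }\nu.$$

Choose $\nu$ so that all observations have the same $(W_2,\dots,W_r)$. Then $s_\nu$ involves only one $\xi_w$. Differentiating in another coordinate at a point with $L=0$ gives $\beta=0$.

Since $s$ is nonconstant, some $s_\nu-m_\nu\alpha$ is a nonzero multiple of $L^2$. It has degree at least two in every $\xi_w$. This $\nu$ prescribes a list of $n$ values for each of $W_2,\dots,W_r$. There are $n^{r-1}$ ways to pick one position from each list, and every $w\in\mathbb Z_k$ must be the sum of at least two picks. Thus $n^{d-1}\ge n^{r-1}\ge2k$.

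If $n\le2$, then $n=2$ and this polynomial is a constant multiple of $L^2$. It then contains both $\xi_0^2$ and $\xi_0\xi_1$. But in every quadratic monomial $\xi_w\xi_{w'}$ of $s_\nu$, the sum $w+w'$ equals the total of all listed values. This contradiction gives $n\ge3$. ∎

**Proof of Theorem 6.** *Upper bound.* Formula (1) equals $N_{a,y}/D_a$, where
$$N_{a,y}=\sum_zP(z)P(z,a,y)\prod_{z'\ne z}P(z',a),\qquad D_a=\prod_zP(z,a).$$
These polynomials have degree at most $k+1$. So (7), with $D_a$ in place of $D$, needs $2k+2$ observations.

*Lower bound.* Let $A$ and $Y$ be binary, and let $U$ be a uniform sign shared by $Z$ and $Y$. For $t\in(\frac14,\frac34)$, the background $\theta_t$ has
$$P(Y=1\mid A=0,U)=\tfrac12,\qquad P(Y=1\mid A=1,U)=t+U/4.$$
Thus $P(Y=1\mid\mathrm{do}(A=1))=t$.

A response is given by positive numbers $a_z,b_z$ with total sum one, and a vector $\eta\in(-1,1)^k$ with $\sum_z(a_z+b_z)\eta_z=0$. Its mechanisms are
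$$P(z\mid U)=(a_z+b_z)(1+U\eta_z),\qquad P(A=1\mid z)=\frac{a_z}{a_z+b_z}.$$
With $\xi_z=t+\eta_z/4$, the four observed probabilities at $z$ are $a_z\xi_z$, $a_z(1-\xi_z)$, $b_z/2$ and $b_z/2$.

Apply Lemma 4 to a strictly proper $n$-observation scheme, with $\mathcal R$ a compact neighbourhood of one response. The resulting $s$ is a polynomial in $(a,b,\xi)$ that is homogeneous of degree $n$ in $(a,b)$. Moreover,
$$\text{in each monomial of }s,\text{ the exponent of }\xi_z\text{ is at most that of }a_z.\tag{8}$$
Put
$$\sigma=\sum_z(a_z+b_z),\qquad L=\sum_z(a_z+b_z)(\xi_z-t_0),\qquad g=s-\alpha\sigma^n-\beta\sigma^{n-1}L.$$

The parameters $(t,\rho)$ are local coordinates on $\{\sigma=1\}$. There $L=t-t_0$, and $\partial_t$ acts as $\partial=\sum_z\partial/\partial\xi_z$. By Lemma 4 and homogeneity, $g$ and $\partial g$ vanish on a nonempty relatively open subset of $\{L=0,\ a_1+b_1>0\}$.

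Any polynomial vanishing on this subset is divisible by $L$. Indeed, after multiplication by a power of $a_1+b_1$, it can be divided by $L$ with a remainder free of $\xi_1$. The remainder vanishes on an open set, so it is zero. Divisibility follows because $L$ is irreducible, being a quadratic form of rank $2k\ge4$ in the variables $a_z+b_z$ and $\xi_z-t_0$.

So $g=Lg_1$, and $L$ divides $\partial g=\sigma g_1+L\,\partial g_1$. It follows that $g=L^2h$ for a polynomial $h$.

Differentiate this identity in $\xi_1$ at $a=0$, $b=(1,0,\dots,0)$ and $\xi=(t_0,\dots,t_0)$. There $L=0$, and the derivative of $s$ is zero by (8). This gives $\beta=0$, so
$$s-\alpha\sigma^n=L^2h.$$
Since $s$ is nonconstant, $h$ is nonzero. It is homogeneous of degree $n-2$ in $(a,b)$.

For a nonzero polynomial, let $\deg_z$ be the maximum over its monomials of the exponent of $\xi_z$ minus the exponent of $a_z$. This weighted degree is additive under multiplication. We have $\deg_z(s-\alpha\sigma^n)\le0$ by (8), while the monomial $b_z\xi_z$ gives $\deg_zL=1$. Hence $\deg_zh\le-2$, so $a_z^2$ divides $h$. This holds for all $k$ values of $z$, and therefore $n-2\ge2k$. ∎
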